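# The Optimal Regret Exponent of Incremental Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast *incremental Q-learning*, the deterministic exploration rule of Even-Dar and Mansour, can learn an ergodic discounted MDP. With the best polynomial learning rate and the best regular promotion function, its worst case regret has exponent $\rho^*=0.6467\ldots$, the real root of $\rho^3-5\rho^2+9\rho-4$. With such learning rates no $\epsilon$-greedy schedule gets below $2/3$, so the algorithm is strictly stronger than the one it was proposed to derandomize. The optimum lies on a discontinuity: if the promotions decay slightly faster, the exponent jumps to $1$. We also show that indexing the promotions by time, instead of by counts, attains every exponent above $1/2$.

## 1 Introduction

An agent that runs Q-learning [13] must decide how often to try actions that currently look inferior. For a fixed sampling policy the convergence rate is well understood [5, 9]. When the agent chooses its own actions, regret of order $\sqrt T$ is achieved by methods that add a confidence bonus to the update [8, 7]. Much less is known when the update is left unchanged. Nanda and Chen [10] bound the estimation error under smoothed $\epsilon$-greedy exploration. Singh et al. [11] prove regret close to $T^{9/10}$ for such a rule, and ask whether $T^{2/3}$ can be reached.

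Even-Dar and Mansour [4] proposed a deterministic rule that leaves the update unchanged. An action that is passed over receives a promotion $\psi(k)$, where $k$ is the number of times it has been executed. The promotions accumulate until the action is chosen. They proved convergence in the limit, described the rule as a derandomization of $\epsilon$-greedy, and observed that the two behave alike in an experiment. The rule is related to Sutton's recency bonus [12]. It retries an action at a rate inversely proportional to its apparent gap, as inverse gap weighting does in bandit problems [1, 6].

We ask which promotion function is best, and whether it does better than $\epsilon$-greedy. We know of no earlier worst case analysis of this algorithm.

For promotions of order $k^{-p}$ and learning rate $k^{-\omega}$, the answer is governed by three effects. Let $\nu=\omega/(2+2p-\omega)$. First, retrying bad actions costs $T^{1/(1+p)}$. Second, noise can hide a gap $\Delta$ for $\Delta^{-1/\nu}$ steps, which costs $T^{1-\nu}$. The third effect is caused by bootstrapping. An action may be executed many times while the value of its successor is too low, and then be abandoned. Both its promotion and its learning rate are now small, so its estimate stays stale. In this way an error that lasts $\Delta^{-u}$ steps creates, at another state, an error that lasts $\Delta^{-((p+\omega)u-1)}$ steps.

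Our first result is that these effects determine the regret. If $p+\omega-1<\nu$, the exponent is $\max\{1/(1+p),1-\nu\}$. If $p+\omega-1>\nu$, the delays compound and the exponent is $1$. The example $\psi(k)=1/k$ of [4] is in the second regime for every $\omega$.

Our second result is that the best exponent is $\rho^*=0.6467\ldots$, approached at $p\approx0.546$ and $\omega\approx0.807$. The lower bound covers all promotion functions that drop by at most a constant factor when $k$ doubles. In contrast, $\epsilon$-greedy cannot get below $2/(2+\omega)$, while promotions indexed by time approach $1/2$. Thus on ergodic MDPs the unchanged update goes below both the bound of [11] and the rate asked for there, although our exploration rule and assumptions differ from theirs.

All results are for $0<\omega<1$. We do not decide what happens exactly on the critical curve, or exactly at $\rho^*$.

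## 2 The Model

**Definition 2.1** *An MDP has finitely many states, finitely many actions in each state, and for each state-action pair a distribution of a reward in $[-1,1]$ and a next state. It has size at most $D$ if it has at most $D$ states, at most $D$ actions in each state, and, under every strategy and from every start, the expected time to reach any given state is at most $D$.*

The MDPs of finite size are the ergodic ones. This is stronger than the reachability assumption of [4], and it holds in the experiment reported there.

The discount factor is $\gamma\in(0,1)$, and $V_{max}=1/(1-\gamma)$. The optimal value functions are $V^*$ and $Q^*$. The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and the *regret* is
$$Reg(T)=\sum_{t=1}^T\Delta(s_t,a_t).$$
The return that a strategy loses from time $t$ on is the expected discounted sum of its later gaps. Hence, in expectation, this regret agrees with that of [11] up to $O(V_{max}^2)$.

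## 3 Incremental Q-Learning

The *count* $N_t(s,a)$ is the number of executions of $(s,a)$ before time $t$. The estimates start at $Q_1=0$, and $V_t(s)=\max_aQ_t(s,a)$. The $k$th execution of a pair updates its estimate by
$$Q_{t+1}(s,a)=(1-\alpha_k)Q_t(s,a)+\alpha_k\big(r_t+\gamma V_t(s_{t+1})\big),\qquad \alpha_k=k^{-\omega}.$$
We call $r_t+\gamma V_t(s_{t+1})$ the *target*. After $k$ updates the estimate is the average of its targets with weights $\mu_{i,k}=\alpha_i\prod_{j=i+1}^k(1-\alpha_j)$, so $|Q_t|\le V_{max}$. The weights are non-decreasing in $i$, because $(i+1)^\omega-1\le i^\omega$. In particular $\sum_i\mu_{i,k}^2\le\alpha_k$.

A *promotion function* is a positive non-increasing function $\psi$ on $\{0,1,\ldots\}$ with $\psi(1)=1$. The promotion term $A_t(s,a)$ starts at zero, and returns to zero when $(s,a)$ is executed. It grows by $\psi(N_t(s,a))$ when another action is executed in $s$. The agent maximizes $Q_t(s,a)+A_t(s,a)$, breaking ties arbitrarily. This is the recursion displayed in [4]. The *clocked* variant, used in the experiment of [4], adds $\psi(t)$ instead.

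We allow tuning to the size of the MDP, but not to $T$.

**Definition 3.1** *Fix $\gamma$ and $\omega$. An exponent $\rho$ is attainable if there is a constant $C$ with the following property. For every $D\ge2$ there is a promotion function that is regular, meaning $\psi(2k)\ge\psi(k)/C$ for all $k$, and that satisfies $\Pr[Reg(T)\le D^CT^\rho]\ge1/2$ for every $T$ and every MDP of size at most $D$.*

Our upper bound uses the regular functions
$$\psi(k)=\left(\frac{k_0+1}{k_0+k}\right)^p,\qquad 0<p\le1,\quad k_0\ge 0.\tag{1}$$
Let $\nu(p,\omega)=\omega/(2+2p-\omega)$. Let $\theta^*=0.3532\ldots$ solve $\theta^3+2\theta^2+2\theta=1$, and set
$$\rho^*=1-\theta^*,\qquad p^*=\frac{\theta^*}{1-\theta^*},\qquad \omega^*=\frac{2\theta^*}{1-\theta^{*2}}.$$
Substitution gives $p^*+\omega^*-1=\nu(p^*,\omega^*)=\theta^*$ and $1/(1+p^*)=\rho^*$.

## 4 The Upper Bound

In this section $\psi$ is given by (1), and $\theta>0$ satisfies
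$$p+\omega-1<\theta<\min\{\omega/2,\ \nu(p,\omega)\}.\tag{2}$$
For the clocked variant we assume instead that $p=\theta<\omega/2$.

Let $K=DV_{max}\ln(e/\delta)$. We write $X\lesssim Y$ if $X\le(K\ln(et))^CY$, where $C$ depends only on $p,\omega,\theta$. We take $k_0$ to be a sufficiently large power of $K$. For $t>k_0$ the hidden factors are then below any prescribed positive power of $t$.

As in [3, 4], we separate the noise from the propagated error. For a pair $(s,a)$, let $\xi_i=r+\gamma V^*(s')-Q^*(s,a)$ at its $i$th execution, and $\xi_i=0$ if there is none. Let $Z_k=\sum_{i\le k}\mu_{i,k}\xi_i$ and
$$B_t=Q_t(s,a)-Q^*(s,a)-Z_{N_t(s,a)}.$$
An update replaces $B_t$ by $(1-\alpha_k)B_t+\alpha_k\gamma(V_t(s')-V^*(s'))$. Both $|Z_k|$ and $|B_t|$ are at most $2V_{max}$.

**Lemma 4.1** *With probability at least $1-\delta$ the following hold for all $t,k\ge1$. Every $2D\lceil\log_2(4Dt^3/\delta)\rceil$ consecutive steps in $[1,t]$ visit every state. For every pair, $|Z_k|\le2V_{max}\sqrt{2k^{-\omega}\ln(8D^2k^2/\delta)}$.*

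**Proof:** By Markov's inequality, $2D$ consecutive steps miss a given state with conditional probability at most $1/2$. The $\xi_i$ are martingale differences bounded by $2V_{max}$, so Azuma's inequality applies to $Z_k$. A union bound gives failure probability at most $\delta/2$ for each claim. **Q.E.D.**

We work on this event. Let $\lambda=(1-\gamma)/4$, and let $W$ be the time window $[(1-\lambda)t,t)$. We first show that an action that looks nearly optimal is executed often, although it competes with the promotions of the other actions.

**Lemma 4.2** *Let $t>k_0$ and $k=N_t(s,a)$, and suppose that $V_u(s)-Q_u(s,a)\le g$ for all $u\in W$. Then the number $m$ of executions of $(s,a)$ in $W$ satisfies*
$$t\lesssim(m+1)\big(1+g/\psi(k)\big).$$
*For the clocked variant this holds with $\psi(t)$ in place of $\psi(k)$.*

**Proof:** State $s$ is visited $v\gtrsim t$ times in $W$. Let $j=\lfloor v/(4D^2)\rfloor$. Then $j\gtrsim t$, so $\psi(j)\lesssim\psi(t)\le\psi(k)$.

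Cut the visits into $\lfloor v/D\rfloor$ blocks of $D$ consecutive visits. At most $Dj\le v/(4D)$ blocks contain an execution of an action whose count is below $j$. At most $m$ blocks contain an execution of $a$.

In each remaining block some other action is executed twice. On the second occasion its promotion term is at most $D\psi(j)$, so that of $a$ is at most $g+D\psi(j)$. At that visit, $a$ has been passed over at most $R=(g+D\psi(j))/\psi(k)$ times since its last execution or the start of $W$. At most $(m+1)(R+1)$ visits in $W$ have this property. Therefore $v/(2D)\le(m+1)(R+2)$, which is the claim.

In the clocked variant every promotion in $W$ lies in $[\psi(t),2\psi(t)]$, and the same argument applies with $R=g/\psi(t)+2D$. **Q.E.D.**

Next we show that each action is estimated as accurately as its gap requires. Let
$$\epsilon_t=\frac{2V_{max}}{\lambda}\left(\frac{k_0}{t}\right)^\theta,\qquad e_t(s,a)=\max\{\epsilon_t,\Delta(s,a)/2\}.$$

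**Lemma 4.3** *For all $t,s,a$ we have $|Q_t(s,a)-Q^*(s,a)|\le e_t(s,a)$ and $|V_t(s)-V^*(s)|\le\epsilon_t$.*

**Proof:** The first claim implies the second. We prove by induction on $t$ that every pair satisfies
$$|B_t|\le(1-\lambda)e_t,\qquad |Z_i|\le\lambda e_t\quad\text{for all }i\ge N_t(s,a).$$
For $t\le k_0$ this follows from $\lambda\epsilon_t\ge2V_{max}$. Let $t>k_0$ and $\Delta=\Delta(s,a)$. If $\Delta\ge2\epsilon_{t-1}$ then $e_t=e_{t-1}$, and both bounds persist because $\gamma\epsilon_{t-1}\le(1-\lambda)e_t$.

Otherwise, for $u\in W$,
$$V_u(s)-Q_u(s,a)\le2\epsilon_u+\Delta\le4\epsilon_u\le6\epsilon_t.$$
Apply Lemma 4.2 with $g=6\epsilon_t\lesssim r^{-\theta}$, where $r=t/k_0$. Note that $1/\psi(k)\le(1+k/k_0)^p$.

Since $k\le t$, we get $m+1\gtrsim t^{\min\{1,1-p+\theta\}}$. This exponent exceeds $\omega$ by (2), so $m\ge t^\omega\ln t$. Hence
$$|B_t|\le2V_{max}e^{-mt^{-\omega}}+\frac{\gamma\epsilon_t}{1-\lambda}\le\lambda\epsilon_t+(1-3\lambda)\epsilon_t.$$

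For the noise, let $\beta=\min\{1,(1+\theta)/(1+p)\}$. If $k\ge k_0r^\beta$ then $k\ge t^\beta$. If not, then
$$1+g/\psi(k)\lesssim1+r^{\beta p-\theta}\le2t^{1-\beta},$$
so $k+1\ge m+1\gtrsim t^\beta$. In both cases Lemma 4.1 gives $|Z_i|\lesssim t^{-\beta\omega/2}$ for all $i\ge k$. The right inequality in (2) says exactly that $\beta\omega/2>\theta$. Thus $|Z_i|\le t^{-\theta}\le\lambda\epsilon_t$.

In the clocked variant $g/\psi(t)\lesssim1$. Then $k\ge m\gtrsim t$, and both bounds follow in the same way. **Q.E.D.**

**Theorem 4.4** *Assume (2). There is a constant $C=C(p,\omega,\theta)$ and a choice $k_0\le K^C$ such that, on every MDP of size at most $D$, with probability at least $1-\delta$,*
$$Reg(T)\le K^C\big(T^{1-\theta}+T^{1/(1+p)}\big)\quad\text{for all }T.$$
*For the clocked variant with $p=\theta<\omega/2$, the bound is $K^CT^{1-\theta}$.*

**Proof:** The steps with $\Delta(s_t,a_t)\le4\epsilon_t$ cost at most $4\sum_{t\le T}\epsilon_t\le K^{O(1)}T^{1-\theta}$. At any other step, Lemma 4.3 shows that the executed action is at least $\Delta(s_t,a_t)/4$ below $V_t(s_t)$. Its promotion term must be at least that large.

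Suppose that a pair with gap $\Delta$ has $N$ such steps. At the $i$th of them its count is at least $i-1$. So it has been passed over at least $(\Delta/4)(i/(2k_0))^p$ times since its previous execution. Summing over $i$ gives $\Delta N^{1+p}\le16k_0T$, and hence $N\Delta\le K^{O(1)}T^{1/(1+p)}$. There are at most $D^2$ pairs.

In the clocked variant these steps cost at most four times the sum of all promotions. That sum is at most $D\sum_{t\le T}\psi(t)\le K^{O(1)}T^{1-\theta}$. **Q.E.D.**

## 5 Exploration and Noise

For the lower bounds we let a parameter $n$ tend to infinity and write $\ell=\ln n$. The MDPs have size $O(\ell^2)$, and all times are at most a fixed power of $n$. The symbol $\zeta$ denotes any quantity that vanishes faster than every power of $1/n$, and $c$ denotes a positive constant.

The promotion function may depend on $n$, with a fixed regularity constant. The functions $z\mapsto-\log_n\psi(\lceil n^z\rceil)$ are then non-decreasing, zero at $0$, and Lipschitz up to $o(1)$. We pass to a subsequence on which they converge locally uniformly to a continuous *profile* $f$. Thus
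$$\psi(\lceil n^z\rceil)=n^{-f(z)+o(1)}.$$
Define the continuous, strictly increasing functions
$$G(z)=z+f(z)-1,\qquad F(z)=\omega z+f(z)-1.$$
A statement holds *after $u$* if, for every fixed $\eta>0$ and all large $n$, it holds at all times $t\ge n^{u+\eta}$. It holds *before $u$* if the same is true for $t\le n^{u-\eta}$. It holds *between $u$ and $u'$* if this is true at the times satisfying both restrictions.

In a state with two actions, the action with the strictly larger estimate *leads* and the other *trails*. Three facts follow directly from the definition of the algorithm.

* **(R1)** A trailing action that was executed at the previous visit is not executed at the present one.
* **(R2)** If an action with count $k$ is executed while trailing by $g$, it has just been passed over at least $g/\psi(k)$ times. If it keeps trailing by at most $g$, it is executed within $g/\psi(k)+2$ visits.
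* **(R3)** After $\ell^2k^\omega$ consecutive updates at counts below $k$, an estimate is within $\zeta$ of the range of those targets. We then say it is *refreshed*.

We begin with the cost of exploration.

**Lemma 5.1** *For each $z>0$, some one-state MDP has $Reg(T)\ge n^z$ at a time $T=n^{z+f(z)+o(1)}$.*

**Proof:** Take two actions with rewards $0$ and $-1$, and apply (R2) with $g=2V_{max}$. **Q.E.D.**

The other bounds use one construction. Fix $d\ge2$ and $0<\kappa_1<\kappa_2<2/\omega$. Set
$$L=\lceil\ell^2\rceil,\qquad \Delta_j=(\gamma^2/4)^j/n,\qquad \sigma_i=n^{\omega\kappa_i/2-1}.$$
Each entry of the table gives a reward and a next state. The start state is $c_1$.

| State | Action $a$ | Action $b$ |
|---|---|---|
| $c_i$, $1\le i<L$ | $0$; $c_{i+1}$ | none |
| $c_L$ | $0$; uniform over all $x_j$ and $w_j$ | none |
| $y_i$, $i=1,2$ | $\pm\sigma_i$ with equal probability; $c_1$ | $-\Delta_i/\gamma$; $c_1$ |
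| $x_i$, $i=1,2$ | $0$; $y_i$ | none |
| $w_j$, $3\le j\le d$ | $0$; $x_{j-1}$ | $-2\Delta_j/\gamma$; $c_1$ |
| $x_j$, $3\le j\le d$ | $0$; $w_j$ | $-\Delta_j$; $x_{j-2}$ |

Here $V^*=0$, action $a$ is optimal everywhere, and each execution of $b$ costs at least $\Delta_d$. Every strategy returns to $c_1$ within $L+2d+1$ steps, so the size is $O(\ell^2)$.

With probability $1-o(1)$, every $\ell^4$ consecutive steps visit every state, and we work on this event. By (R1), for $t\ge n^c$, an action that leads throughout $[t,2t]$ is refreshed during that interval. So is the only action of a state.

The path $c_1,\ldots,c_L$ gives $|V_t(c_1)|\le\gamma^LV_{max}=\zeta$ at all times. Hence $Q_t(y_i,b)$ and $Q_t(w_j,b)$ are zero until their first update, and within $\zeta$ of their rewards afterwards. That update occurs within $O(1)$ visits. Consequently $V_t(x_i)\ge-\Delta_i-\zeta$ for $i\le2$, and
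$$Q_t(x_j,a)\ge-2\Delta_j-\zeta\qquad(j\ge3)\tag{3}$$
at all times. In particular, all targets at the states $x_j$ and $w_j$ are at least $-C_1/n$, for a constant $C_1$.

At count $k$ we have $Q_t(y_i,a)=\sigma_iZ_k\pm\zeta$, where now $Z_k=(1-\alpha_k)Z_{k-1}+\alpha_k\xi_k$ and the $\xi_k$ are independent signs. We need $Z_k$ to be negative often. Write $Z^-=\max\{-Z,0\}$.

**Lemma 5.2** *Fix $c,C>0$. With probability $1-o(1)$, we have $|Z_k|\le\ell k^{-\omega/2}$ for $1\le k\le n^C$, and for $n^c\le k\le n^C$ and $m=\lceil\ell^6k^\omega\rceil$,*
$$\sum_{i=k}^{k+m-1}Z_i^-\ge mk^{-\omega/2}/\ell^2.$$

**Proof:** The first claim follows from Hoeffding's inequality. Let $\alpha=\alpha_k$. On the range of the sum $\alpha_{i+1}=(1+o(1))\alpha$, since $m=o(k)$. Summing the recursions for $Z_i$ and for $Z_i^2$ gives
$$\sum\alpha_{i+1}Z_i=Z_k-Z_{k+m}+\sum\alpha_{i+1}\xi_{i+1},$$
$$\sum(2\alpha_{i+1}-\alpha_{i+1}^2)Z_i^2=Z_k^2-Z_{k+m}^2+\sum\alpha_{i+1}^2+2\sum\alpha_{i+1}(1-\alpha_{i+1})Z_i\xi_{i+1}.$$
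Apply Azuma's inequality to the two martingales, stopping the second if $|Z_i|>\ell\sqrt\alpha$. Except with probability $\zeta$, they are $O(\ell^4\sqrt\alpha)$ and $O(\ell^5\alpha)$ respectively. Also $\sum\alpha_{i+1}^2=(1+o(1))\ell^6\alpha$.

The first identity now gives $\sum\alpha_{i+1}Z_i=O(\ell^4\sqrt\alpha)$. The second, with $|Z_i|\le\ell\sqrt\alpha$, gives $\sum\alpha_{i+1}|Z_i|\ge(\frac12-o(1))\ell^5\sqrt\alpha$. Subtracting yields $\sum Z_i^-\ge\ell^5/(5\sqrt\alpha)$, which is more than claimed. Take a union bound over $k$. **Q.E.D.**

We work on this event too, for both $y_1$ and $y_2$. Fix one of these states, $y_i$, and let $\tau_k=\sigma_ik^{-\omega/2}$. Starting from some power of $n$, cut the counts of $(y_i,a)$ into consecutive *stretches*. A stretch that starts at $k$ contains $m=\lceil\ell^6k^\omega\rceil$ counts.

If $k\le4n^z$ with $z<\kappa_i$, then $\tau_k\ge n^{-1+c}$. At count $k'$, action $a$ trails by at least $\sigma_iZ_{k'}^--O(1/n)$ whenever this is positive. By (R2) and Lemma 5.2, the number of visits needed to pass the stretch is at least
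$$\frac{m\tau_k}{2\ell^2\psi(k)}.\tag{4}$$

**Lemma 5.3** *For $0<z<\kappa_i$, the count of $(y_i,a)$ is below $4n^z$ before $G(z)$. Consequently, if $0<z<2/\omega$ and $z<v<G(z)$, then some MDP of size $O(\ell^2)$ has $Reg(n^v)\ge n^{v-1-o(1)}$ with probability $1-o(1)$.*

**Proof:** The stretches that start in $[n^z,3n^z]$ cover at least $n^z$ counts and end below $4n^z$. By (4) they take at least $n^{G(z)-o(1)}$ visits. For the consequence choose $\kappa_1>z$. Up to time $n^v$, action $b$ is executed in all but $4n^z$ of the $n^{v-o(1)}$ visits to $y_1$. **Q.E.D.**

This proof uses only an upper bound on $\psi$. It therefore applies, with $G=\infty$, to the irregular function $\psi(k)=e^{-k}$ considered in [4]. For that function the worst case exponent is $1$.

## 6 Stale Estimates

Throughout this section we assume the following condition.

**(H)** *We have $f(z)\le z$ for all $z$. For some $\kappa<2/\omega$ we have $f(\kappa)>1$, and $F(u)>u$ for all $u\ge G(\kappa)$.*

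For a small $h>0$ and $i=1,2$, set
$$\kappa_i=\kappa+ih,\qquad u_{-1}=u_0=G(\kappa)+\omega h,\qquad u_i=G(\kappa_i),\qquad u_j=F(u_{j-2})\quad(j\ge3).$$
Choose $h$ so that $\kappa_2<2/\omega$ and $\kappa_2<u_0<u_1<u_2<u_3$. This is possible by continuity, since $u_1\ge G(\kappa)+h$. The sequence $u_0,u_1,\ldots$ then increases strictly. It is unbounded, because $F$ has no fixed point above $G(\kappa)$.

We will show that the value of $x_j$ is corrected only near time $n^{u_j}$. Say that $x_j$ is *on schedule* if

* **(S1)** $V_t(x_j)\le n^{-1+o(1)}$ after $u_0$;
* **(S2)** $V_t(x_j)=-\Delta_j+o(1/n)$ between $u_{j-2}$ and $u_j$;
* **(S3)** $V_t(x_j)=o(1/n)$ after $u_j$.

The first two delays come from noise.

**Lemma 6.1** *The states $x_1$ and $x_2$ are on schedule.*

**Proof:** At count $k$, action $(y_i,a)$ trails by at most $\ell\tau_k+\zeta$. Sum the waiting times in (R2) and use $f(\kappa)>1$. For $z$ between $\kappa$ and slightly above $\kappa_i$, this shows that the count is at least $n^z$ after $G(z)+\omega(\kappa_i-z)/2$.

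Taking $z=\kappa$, the count is at least $n^\kappa$ after $u_0$. Taking $z$ slightly above $\kappa_i$, we get $V_t(y_i)=o(1/n)$ after $u_i$. Since $x_i$ has a single action, (S3) follows.

Define the *excess* of a visit to $y_i$ as $V_t(y_i)-Q_t(y_i,b)$. The corresponding target of $x_i$ is $-\Delta_i\pm\zeta$ plus $\gamma$ times the excess. By (R1), among the visits at a given count of $a$, only the first and the last can have positive excess.

Fix $z\in(\kappa,\kappa_i)$ and start the stretches at $\lceil n^\kappa\rceil$. Call a visit *early* if its stretch starts at some $k\le4n^z$. The total excess of such a stretch is at most $4\ell m\tau_k$. This is at most $n^{\omega\kappa_i-1}$. By (4), it is also at most $8\ell^3\psi(k)=o(1/n)$ times the duration of the stretch. Allowing for an incomplete stretch at each end, any $J$ consecutive early visits have total excess at most
$$o(J/n)+2n^{\omega\kappa_i-1}.$$

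Consider a time $t$ after $u_0$. State $x_i$ has been updated $N\ge n^{\kappa_i+c}$ times, and the updates made before time $t/2$ have total weight $\zeta$. The weights are non-decreasing and at most $N^{-\omega}$. Summation by parts therefore bounds the weighted excess of the early visits by
$$o(1/n)+2N^{-\omega}n^{\omega\kappa_i-1}=o(1/n).$$
Each later visit has excess $O(\ell n^{-1+\omega(\kappa_i-z)/2})$, and by Lemma 5.3 there are no later visits before $G(z)$. Letting $z$ approach $\kappa_i$ gives (S1) and (S2). **Q.E.D.**

To propagate the delays we need two lemmas. The first says that overestimates disappear quickly.

**Lemma 6.2** *If $t\ge n^c$ and all targets at a state $s$ are at most $q$ during $[t,t']$, then $V(s)\le q+\zeta$ during $[2t,t']$.*

**Proof:** Let $M=\lceil\ell^2(2t)^\omega\rceil$. An action executed $M$ times in $[t,2t]$ has estimate at most $q+\zeta$, and such a bound persists until $t'$. An action that violates the bound at time $2t$ has therefore violated it throughout $[t,2t]$, and was executed fewer than $M$ times. The other action, if there is one, trails after $M$ executions of its own. By (R1) there were only $O(M)$ visits. This contradicts $M=o(t/\ell^4)$. **Q.E.D.**

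The second says that an estimate regains a fixed level about as fast as it fell below it. This lets us ignore how the estimates fluctuate near the times $n^{u_j}$.

**Lemma 6.3** *Let $e,e'$ be the two actions at one of the states $x_j,w_j$ with $j\ge3$. Let $q\le0$, $t\ge n^c$ and $t'\ge\ell^5t$. Suppose that $Q(e')\ge q-\zeta$ at all times. Suppose also that during $[t,t']$ we have $Q(e')\le q+\zeta$, and the targets of $e$ are at least $q+c/n$. Then $e$ leads during $[\ell^5t,t']$.*

**Proof:** Let $k\le t$ be the count of $e$ at time $t$. By (R2), $k\to\infty$. Set
$$g=\max\{q-Q_t(e),0\}\le C_1/n,\qquad m=\lfloor gnk^\omega/(8C_1)\rfloor\le k^\omega/8.$$

Suppose that $m\ge1$. The quantity $Y=Q(e)+C_1/n$ is always non-negative, and is at most $C_1/n$ at time $t$. Each of the last $m$ updates left it at least $1-2k^{-\omega}$ times its previous value. So before each of them, $Y$ exceeded its present value by at most $4mk^{-\omega}C_1/n\le g/2$. These $m$ executions were thus made while trailing by at least $g/2-\zeta$. By (R2) and regularity, $mg/\psi(k)=O(t)$.

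Also $g/\psi(k)\le C_1/(n\psi(t))=O(t)$, because $f(z)\le z$. Hence $(m+1)g/\psi(k)=O(t)$ in all cases.

After time $t$, while $Q(e)\le q+c/(2n)$ and the count is below $2k$, each update raises $Q(e)$ by at least $ck^{-\omega}/(4n)$. So $O(m+1)=o(k)$ updates bring it above $q+ck^{-\omega}/(4n)$, where it stays until $t'$. By (R2) each takes at most $(g+\zeta)/\psi(2k)+2$ visits. The total is $O(t)$ visits, or $O(\ell^4t)$ steps. **Q.E.D.**

**Lemma 6.4** *Every $x_j$ is on schedule. For $j\ge3$, action $b$ leads at $x_j$ between $u_{j-2}$ and $u_j$.*

**Proof:** We use induction, starting from Lemma 6.1. Let $j\ge3$, $u=u_{j-2}$ and $\Delta=\Delta_j$. Lemma 6.2 gives the bound in (S1), first for $w_j$ and then for $x_j$.

*The state $w_j$.* Between $u_{j-3}$ and $u_{j-1}$ the targets of $(w_j,a)$ are $-4\Delta/\gamma+o(1/n)$. By Lemma 6.2, $V(w_j)=-2\Delta/\gamma\pm\zeta$ in that period. After $u_{j-1}$ those targets are $o(1/n)$. By Lemma 6.3, action $a$ takes the lead and is refreshed. So $V(w_j)=o(1/n)$ after $u_{j-1}$.

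*The optimal action at $x_j$ acquires a large count.* Between $u_{j-3}$ and $u$, the targets of $(x_j,a)$ are $-2\Delta\pm\zeta$ and those of $(x_j,b)$ are below $-3\Delta$. Lemma 6.2 and (3) give $Q(x_j,a)=-2\Delta\pm\zeta$. This remains true before $u_{j-1}$, since the targets of $a$ stay at that level. In an interval $[t,2t]$ between $u_{j-3}$ and $u$, action $b$ trails after at most $\lceil\ell^2(2t)^\omega\rceil$ executions. By (R1), the count of $a$ at time $n^u$ is $n^{u-o(1)}$.

*It is overtaken.* After $u$ the targets of $b$ are $-\Delta+o(1/n)$. Since $u<u_{j-1}$, Lemma 6.3 applies with $q=-2\Delta$. Action $b$ takes the lead and is refreshed. So $Q(x_j,b)=-\Delta+o(1/n)$ after $u$.

*It stays stale.* Fix a small $\eta>0$. At time $n^{u+\eta}$ we still have $Q(x_j,a)=-2\Delta\pm\zeta$, and the count $k$ of $a$ lies in $[n^{u-\eta},n^{u+\eta}]$. By the bound (S1) for $w_j$, a later update raises the estimate by at most $k^{-\omega}n^{-1+o(1)}$. The next $m=\lceil k^\omega n^{-\eta}\rceil$ updates therefore leave $a$ trailing by at least $\Delta/2$. By (R2) they take at least
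$$\frac{(m-1)\Delta}{2\psi(k)}\ge n^{F(u-\eta)-\eta-o(1)}$$
visits. As $\eta$ is arbitrary and $F(u)=u_j$, action $b$ leads between $u$ and $u_j$. This gives (S2).

*It recovers.* For small $\eta$, these $m$ updates are unfinished at time $n^{u_{j-1}+\eta}$, so the count of $a$ is then at most $2k$. From that time on, its targets are $o(1/n)$ and it trails by at most $2\Delta$. The next $\lceil\ell^2(3k)^\omega\rceil$ updates refresh it. By (R2) and $f(u)>1$, they take at most $n^{F(u+\eta)+o(1)}$ steps. This gives (S3). **Q.E.D.**

**Corollary 6.5** *Under (H), for every $v>u_1$, some MDP of size $O(\ell^2)$ has $Reg(n^v)\ge n^{v-1-o(1)}$ with probability $1-o(1)$.*

**Proof:** Choose $d\ge3$ with $u_{d-2}<v<u_d$. By Lemma 6.4 and (R1), action $b$ is executed at least at every second visit to $x_d$ during $[n^v/2,n^v]$. **Q.E.D.**

## 7 The Optimal Exponent

Given a family of promotion functions as in Definition 3.1, we apply the lower bounds to its member for $D=\lceil\ell^3\rceil$. This size covers all the MDPs above, and $D^C=n^{o(1)}$. Since $v$ is arbitrary in Corollary 6.5, a family whose profile satisfies (H) attains no exponent below $1$.

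**Theorem 7.1** *Fix $\gamma,\omega\in(0,1)$ and $p\in(0,1]$, and let $\nu=\nu(p,\omega)$. Consider the promotion functions (1), with $k_0$ at most polynomial in $D$.*

1. *If $p+\omega-1<\nu$, the infimum of the attainable exponents is $\max\{1/(1+p),\,1-\nu\}$.*
2. *If $p+\omega-1>\nu$, no exponent below $1$ is attainable.*

**Proof:** The profile is $f(z)=pz$, so $G(2/\omega)=1/\nu$ and $F(u)-u=(p+\omega-1)u-1$. Lemma 5.1 always gives $\rho\ge1/(1+p)$.

Suppose that $p\le\omega/2$. Then $p+\omega-1<\omega/2\le\nu$, so we are in the first case, and $1-\nu\le1-\omega/2<1/(1+p)$. Theorem 4.4, with $\theta$ close to $\omega/2$, matches the lower bound.

Suppose that $p>\omega/2$. Then $\nu<\omega/2$, and $f(z)>1$ for $z$ near $2/\omega$. Lemma 5.3 gives $\rho\ge1-\nu$. In the first case Theorem 4.4, with $\theta$ close to $\nu$, matches the two lower bounds. In the second case (H) holds for $\kappa$ close to $2/\omega$. **Q.E.D.**

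We now show that no other regular promotion function does better than the best power law.

**Theorem 7.2** *Fix any $\gamma\in(0,1)$. Every $\rho>\rho^*$ is attainable with $\omega=\omega^*$. No $\rho<\rho^*$ is attainable with any $\omega\in(0,1)$.*

**Proof:** For the first claim take $\theta=\theta^*$ and $p$ slightly below $p^*$. Then (2) holds, and Theorem 4.4 gives the exponent $1/(1+p)$.

For the second claim, suppose that $1-\theta$ is attainable with $\theta^*<\theta<1$. Let $p=\theta/(1-\theta)$, so that $p>p^*>1/2$. Lemma 5.1 gives $z\le(1-\theta)(z+f(z))$, that is, $f(z)\ge pz$ for all $z$.

Fix $z>0$ and $z'\in(2,2/\omega)$. With $n^{z/z'}$ in place of $n$, the profile takes the value $z'f(z)/z>1$ at $z'$, and the MDPs still have size $O(\ell^2)$. Lemma 5.3 then forces $z'(1+f(z)/z)-1\le1/\theta$. Letting $z'$ approach $2/\omega$ gives
$$1+p\le1+\frac{f(z)}z\le\frac\omega2\Big(1+\frac1\theta\Big).$$
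Since $\theta>1/3$, this implies $f(z)\le z$. It also implies $\omega\ge2\theta/(1-\theta^2)>\omega^*$.

The function $\Phi(p,\omega)=(p+\omega-1)(2+2p-\omega)-\omega$ vanishes at $(p^*,\omega^*)$. Its partial derivatives, $4p+\omega$ and $2+p-2\omega$, are positive. Hence $\Phi(p,\omega)>0$, which means $p+\omega-1>\nu(p,\omega)$.

Finally, $f(z)\ge pz$ gives
$$f(2/\omega)>1,\qquad G(2/\omega)\ge1/\nu(p,\omega),\qquad F(u)-u\ge(p+\omega-1)u-1.$$
So (H) holds for $\kappa$ close to $2/\omega$, a contradiction. **Q.E.D.**

We end by comparing three exploration rules. At time $t$, the $\epsilon$-greedy rule picks a uniform action with probability $\epsilon_t$, and a greedy action otherwise. We define attainability for it as before, with an arbitrary deterministic sequence $(\epsilon_t)$, which may depend on $D$, in place of $\psi$.

**Theorem 7.3** *Every exponent attainable by $\epsilon$-greedy Q-learning is at least $2/(2+\omega)$, which exceeds $2/3$. The clocked variant attains every exponent above $1/2$, for $\omega$ close enough to $1$.*

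**Proof:** The second claim follows from Theorem 4.4. For the first, suppose that some $\rho$ with $0<\rho<2/(2+\omega)$ is attainable. Choose $v,z,\kappa_1$ with
$$\frac1{1-\rho}<v<\frac2{\omega\rho},\qquad \rho v<z<\kappa_1<\min\{v,2/\omega\},$$
and let $T=n^v$.

On the MDP of Lemma 5.1, the regret is at least a sum of independent indicators with total mean $\frac12\sum_{t\le T}\epsilon_t$. Chebyshev's inequality forces $\sum_{t\le T}\epsilon_t\le n^{\rho v+o(1)}$. So, on any MDP, there are at most $n^{\rho v+o(1)}$ random steps with probability $1-o(1)$.

Now consider $y_1$ in the construction of Section 5. By Lemma 5.2, in each stretch that starts in $[n^z,3n^z]$, action $a$ trails at a fraction at least $1/(2\ell^3)$ of the counts. Passing such a count requires a random step. The count therefore stays below $4n^z$ until time $T$, and the regret is at least $n^{v-1-o(1)}$. Since $v-1>\rho v$, this is a contradiction. **Q.E.D.**

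No algorithm attains an exponent below $1/2$, even with one state and two actions [2]. Thus promotions indexed by time reach the best possible threshold $1/2$, promotions indexed by counts have threshold exactly $\rho^*=0.6467\ldots$, and $\epsilon$-greedy has threshold at least $2/3$.
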